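# ON SOME SPARSE GRAPHS, COORDINATE DESCENT FOR THE FUSED LASSO NEEDS EXPONENTIALLY MANY PRESET MOVES

Claude

*Autonomous unpublished manuscript*

Coordinate descent can get stuck in the fused lasso, and a natural repair is to let it move several parameters together. We ask how many moves are needed when the penalty comes from a graph with $p$ vertices and the moves are listed before the data are seen. For every constant $\alpha$, we construct graphs of maximum degree four on which any list that guarantees an objective within a factor $\alpha$ of the minimum has $e^{\Omega(p)}$ moves or a block of dimension $\Omega(p)$. This holds already for signal approximation, and it applies equally to separable reformulations of the penalty. In the other direction, for fixed $0<\gamma<1$ and large $p$, every connected weighted graph has a list of $\exp(p^\gamma)$ moves that guarantees a factor $O(\sqrt{\log p})$ for every design matrix. Our examples show that lists of this length cannot always beat $(\log p)^{1/4-o(1)}$. The lower bounds do not cover moves computed from the data.

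*Key words and phrases.* Coordinate descent, fused lasso, total variation, congestion approximator, high-dimensional expander.

**1. Introduction.** This paper is about how far coordinate descent can be extended beyond separable penalties. Let $G=(V,E)$ be a connected graph with $p$ vertices and edge weights $w_{ij}>0$. The fused lasso [Tibshirani et al. (2005)] on $G$, without its sparsity term, minimizes

$$
f(\beta)=\tfrac12\|y-X\beta\|^2+\lambda T(\beta),\qquad T(\beta)=\sum_{ij\in E}w_{ij}|\beta_i-\beta_j|. \tag{1}
$$

The case $X=I$ is the fused lasso signal approximator (FLSA).

Coordinate descent reaches the minimum when the penalty is separable [Tseng (2001)]. Friedman, Hastie, Höfling and Tibshirani (2007) showed that it can stall on (1). For the FLSA on a chain they repaired it by moving neighboring parameters together while slowly increasing $\lambda$. They suggested that such a generalized descent should extend to other graphs, and to problems in which each parameter enters only a few penalty terms.

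Their algorithm never splits a fused group, and splits turned out to be necessary in two dimensions [Hoefling (2010)]. This leaves the broader idea untouched. Perhaps each graph has its own manageable list of moves, such as connected clusters, wavelets or multigrid blocks, with which descent cannot stall far from the minimum.

For a set $A$, write $T(A)=T(1_A)$. The co-area formula

$$
T(\beta)=\int_{-\infty}^{\infty}T(\{i:\beta_i>\theta\})\,d\theta \tag{2}
$$

shows that (1) is an ordinary lasso in the $2^p$ indicators of subsets, so these moves always suffice. On a chain, $p-1$ step functions are enough. Our main result is that on some graphs with the same maximum degree as an image grid, the list of all subsets has essentially the right length. Exponentially many moves are needed even to come within a constant factor of the minimum. We also show that subexponential lists achieve a factor $O(\sqrt{\log p})$ on every graph, compared with the factor $O(\log p)$ known for polynomial lists.

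**2. Coordinate descent with a list of moves.** A *list of moves* consists of $N$ linear subspaces of $\mathbb R^p$, each of dimension at most $b\ge1$. Its *size* is $b+\log N$. A point $\beta$ is *stuck* if $f(\beta+a)\ge f(\beta)$ whenever $a$ belongs to a listed subspace, is a constant vector, or is a multiple of $\beta$. Thus shifting and rescaling are always allowed. A list *guarantees a factor* $\alpha$ if every stuck point satisfies $f(\beta)\le\alpha\min f$, for all $X$, $y$ and $\lambda>0$.

A family $\mathcal D$ of subsets of $V$ has *distortion at most* $\alpha\ge1$ if every $\beta$ can be written as

$$
\beta=\theta_01+\sum_{A\in\mathcal D}\theta_A1_A
\quad\text{with}\quad
\sum_{A\in\mathcal D}|\theta_A|T(A)\le\alpha T(\beta). \tag{3}
$$

PROPOSITION 1. *If $\mathcal D$ has distortion at most $\alpha$, then the lines spanned by $1_A$, $A\in\mathcal D$, guarantee a factor $\alpha$.*

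PROOF. Let $\beta$ be stuck, and put $r=y-X\beta$ and $z=X^Tr$. Small steps along the allowed moves give $|\langle z,1_A\rangle|\le\lambda T(A)$ for $A\in\mathcal D$, $\langle z,1\rangle=0$ and $\langle z,\beta\rangle=\lambda T(\beta)$. By (3), $\langle z,\beta'\rangle\le\alpha\lambda T(\beta')$ for every $\beta'$. Hence

$$
f(\beta')\ge\frac{\langle r,y-X\beta'\rangle}{\alpha}-\frac{\|r\|^2}{2\alpha^2}+\lambda T(\beta')
\ge\frac{\|r\|^2+\lambda T(\beta)}{\alpha}-\frac{\|r\|^2}{2\alpha^2}\ge\frac{f(\beta)}\alpha.\qquad\square
$$

THEOREM 1. *There is an absolute constant $C$ with the following property. Let $\alpha\ge2$, $\eta=\exp(-C\alpha^4\log\alpha)$ and $p\ge\eta^{-2}$. There are a connected unweighted graph with $p$ vertices and maximum degree at most four, a number $\lambda>0$, and a random nonzero vector $y\in\{-1,0,1\}^p$ with sum zero, such that:*

(a) *$\lambda T(y)\le\|y\|^2/(2\alpha)$ always;*

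(b) *for each fixed subspace $L$ of dimension at most $\eta p$, with probability at least $1-e^{-\eta p}$ we have $|\langle y,a\rangle|\le\lambda T(a)$ for all $a\in L$.*

For the FLSA, (a) says that $f(y)\le f(0)/\alpha$. The event in (b) gives $f(a)\ge f(0)+\frac12\|a\|^2$ on $L$. A union bound now has three consequences for these graphs.

- *Fixed lists.* For every list of size at most $\eta p$, there are data for which $0$ is stuck and $f(0)\ge\alpha\min f$. The size needed to guarantee any given constant factor on all graphs is therefore $\Theta(p)$.

- *Moves that depend on the iterates.* Suppose a method starts at $0$ and repeatedly minimizes $f$ along a subspace of dimension at most $\eta p$. It may choose the subspace using the graph, its earlier iterates and random numbers, but no other information about $y$. This includes moving unions of the currently fused groups. Until it leaves $0$, its choices are independent of $y$, so it leaves within $N$ steps with probability at most $Ne^{-\eta p}$. The same holds if it approaches $\lambda$ through larger penalties with warm starts.

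- *Separable reformulations.* Given a list $L_1,\dots,L_N$ of size at most $\eta p$ and arbitrary functions $h_j$ with $h_j(0)=0$, define
$$
J(\beta)=\inf\Big\{\sum_jh_j(a_j):\ \beta=\theta_01+\sum_ja_j,\ a_j\in L_j\Big\}.
$$
This covers the lasso, elastic net and grouped lasso in any dictionary of that size. If $J\ge T$, then $h_j\ge T$ on $L_j$. For a $y$ satisfying (b) on every $L_j$, we get $\|y\|^2\le\lambda J(y)$, and so $J(y)\ge2\alpha T(y)$.

THEOREM 2. *For each $0<\gamma<1$ there are constants $C_\gamma$ and $p_\gamma$ such that every connected weighted graph with $p\ge p_\gamma$ vertices has a family of at most $\exp(p^\gamma)$ sets with distortion at most $C_\gamma\sqrt{\log p}$.*

Fix $0<\gamma<1$, and let $\alpha^*$ be the best factor that lists of size $p^\gamma$ can guarantee on the worst graph with $p$ vertices. Proposition 1 and the two theorems give, for large $p$,

$$
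c_\gamma\Big(\frac{\log p}{\log\log p}\Big)^{1/4}\le\alpha^*\le C'_\gamma(\log p)^{1/2}. \tag{4}
$$

Exact lasso forms of such penalties were studied by Elad, Milanfar and Rubinstein (2007) and, for graphs, by Ortelli and van de Geer (2019). By max-flow min-cut duality, a family of distortion $\alpha$ is a *congestion approximator* of quality $\alpha$ [Sherman (2013)]. The results of Räcke (2008) give distortion $O(\log p)$ with polynomially many sets. Räcke and Shah (2014) treat families that form a single tree. We know of no earlier result that rules out constant distortion with $\exp(p^\gamma)$ arbitrary directions, or that attains $o(\log p)$ on all graphs with that many.

The work closest to our construction is that of Ebrahimnejad and Oveis Gharan (2026). They use sparse high-dimensional expanders to refute a conjecture of Steurer on nearly orthogonal vectors, and the exponent $1/4$ appears there too. We take from them the idea of exploiting vertex expansion in such complexes. The penalty (1) measures edge cuts, however, so we need a way to turn vertex expansion into edge expansion while keeping exponentially many cuts cheap.

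**3. A graph on which descent gets stuck.** We build a graph in which small sets have a large boundary, while a random balanced cut has a relative boundary that is smaller by a factor of order $\sqrt d$. The data are the two sides of that cut. Moving a small set then costs too much penalty, and a large set chosen in advance is almost uncorrelated with the data.

We use the following standard fact [see Hoory, Linial and Wigderson (2006)]. There is an absolute $\phi\in(0,1]$ such that every finite set carries a graph of maximum degree at most three in which at least $\phi\min(|A|,|A^c|)$ edges leave each set $A$. We call it an *expander*. Put

$$
C_1=3+1/\phi,\qquad d=\lceil(64C_1\alpha/\phi)^2\rceil .
$$

3.1. *A single cube.* The hyperplanes $\langle s,x\rangle=0$, $s\in\{-1,1\}^d$, cut $[0,1]^d$ into a set $\mathcal C$ of at most $2^{d^2}$ convex cells. Let $v_c$ be the volume of cell $c$, and $v_{c,i}$ the area of its contact with the facet $x_i=0$. Join two adjacent cells by an edge whose weight is their common area divided by $\sqrt d$. Dual graphs of this kind are a standard way to discretize surface area [Sullivan (1990)].

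Write $T_\square$ for the penalty on this graph, and $\sigma_s(c)$ for the sign of $\langle s,x\rangle$ on $c$.

LEMMA 1. (a) *For every $a\in\mathbb R^{\mathcal C}$ and every $i$, $\ |\sum_cv_ca_c-\sum_cv_{c,i}a_c|\le T_\square(a)$.*

(b) *$T_\square(\sigma_s)\le3/\sqrt d$ for every $s$.*

(c) *If $v_{c,i}>0$, then $\sigma_s(c)$ does not depend on $s_i$.*

PROOF. A wall between two cells has a unit normal of the form $s/\sqrt d$. Its weight is therefore the area of its projection along any coordinate axis. So, for every $i$, $T_\square(a)$ is the average total variation of $a$ along lines parallel to axis $i$. On each line, $a$ differs from its initial value by at most that variation. This proves (a).

Every hyperplane section of the unit cube has area at most $\sqrt2$ [Ball (1986)], which gives (b). For (c), evaluate the sign at a point of the contact that lies on none of the hyperplanes. At that point $x_i=0$. $\square$

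The point of (a) is that the same edges tie the interior of the cube to all $d$ facets at full strength.

3.2. *A pattern for gluing cubes.* Let $q$ be a prime between $2^{14}d^8$ and $2^{15}d^8$, and put $Q=q^{d^2}$. The next lemma is proved in the Appendix.

LEMMA 2. *For every $x\ge Q^2$ there is a finite group $\Gamma$ with $x/Q<|\Gamma|\le x$, having subgroups $H_1,\dots,H_d$ of order $q$, such that:*

(a) *for each $i$, the subgroup $H_{-i}$ generated by the $H_j$ with $j\ne i$ has order at most $Q$;*

(b) *if $U\subseteq\Gamma$ and $|U|<m:=(4d)^{-d}|\Gamma|$, then $|\bigcup_iUH_i|\ge2|U|$.*

3.3. *A weighted graph.* Take such a group; we fix $x$ below. Make one copy of the cube graph for each $(g,\epsilon)\in\Gamma\times\{-1,1\}$, so that there are $n=2|\Gamma|$ cubes. Call the vertex set $V_0$, and add two kinds of edges, keeping any parallel ones.

- *Gluing edges.* Whenever $g'\in gH_i$, $g'\ne g$ and $v_{c,i}>0$, join $(g,\epsilon,c)$ to $(g',\epsilon,c)$ with weight $v_{c,i}$.
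- *Background edges.* Place an expander on $V_0$, with edge weights $\zeta=1/(d|\mathcal C|)$.

Let $T_0$ be the resulting penalty.

For each $i$ and each coset $gH_{-i}$, draw an independent fair sign, and call it $s_i(g)$. Define

$$
y_0(g,\epsilon,c)=\epsilon\,\sigma_{s(g)}(c).
$$

If $g'\in gH_i$, then $s(g)$ and $s(g')$ agree outside coordinate $i$. By Lemma 1(c), $y_0$ does not jump across any gluing edge. Hence

$$
T_0(y_0)\le3n/\sqrt d+3\zeta n|\mathcal C|\le6n/\sqrt d. \tag{5}
$$

For $A\subseteq V_0$, let $\operatorname{vol}(A)$ be the total volume of its cells.

LEMMA 3. *If $|A|<m$, then $\operatorname{vol}(A)+\zeta|A|\le C_1T_0(A)$.*

PROOF. For a cube $o$, let $\mu(o)$ be the volume of $A$ in $o$. Let $t(o)$ be the weight that $A$ cuts inside $o$, plus half the weight of the cut gluing edges at $o$. Then $\sum_ot(o)\le T_0(A)$.

Suppose $o=(g,\epsilon)$ and $o'=(g',\epsilon)$ with $g'\in gH_i$. The averages of $1_A$ over the facets $x_i=0$ of these cubes differ by at most the gluing weight cut between them. Lemma 1(a) therefore gives

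$$
|\mu(o)-\mu(o')|\le t(o)+t(o').
$$

For $\theta>0$, the set $\{\mu-t>\theta\}$ contains fewer than $m$ cubes. If it contains $o$, then every $o'$ as above lies in $\{\mu+t>\theta\}$. By Lemma 2(b), applied for each $\epsilon$, the second set is at least twice as large as the first. Integrating over $\theta$ gives $2\sum(\mu-t)\le\sum(\mu+t)$, so $\operatorname{vol}(A)\le3T_0(A)$. The background edges give $\phi\zeta|A|\le T_0(A)$. $\square$

3.4. *Removing the weights, and the proof of Theorem 1.* Each vertex of $V_0$ meets at most $\Delta=|\mathcal C|+dq+3$ edges, all of weight at most one. Put $B=d|\mathcal C|\Delta$. The numbers $B$, $Q$ and $1/\zeta$ are at most $\exp(O(d^2\log d))=\exp(O(\alpha^4\log\alpha))$. If $C$ is large, we may thus take $x=p/(4B^3)$ in Lemma 2. Then $n>p/(2B^3Q)$.

Replace each edge of weight $w$ by $\lceil Bw\rceil$ unit edges. All degrees are now below $B^2$. Following Papadimitriou and Yannakakis (1991), replace each vertex $(g,\epsilon,c)$ by an expander, its *cloud*, on

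$$
n_c=\lfloor B^3v_c\rfloor+B^2
$$

vertices, and attach its edges to distinct vertices of the cloud. Note that

$$
B^3v_c\le n_c\le B^3(v_c+\zeta),\qquad B^3\le\sum_cn_c\le2B^3. \tag{6}
$$

We have used at most $2B^3n\le p$ vertices. Attach a path to an unused cloud vertex to make the total $p$. This is the graph $G$, and its degrees are at most four.

Let $y$ equal $y_0$ on each cloud and zero on the path. The two values of $\epsilon$ cancel, so $y$ has sum zero. By (5) and (6),

$$
\|y\|^2\ge B^3n,\qquad T(y)\le BT_0(y_0)+n|\mathcal C|\Delta+1\le8Bn/\sqrt d .
$$

With $\lambda=4C_1B^2/\phi$, our choice of $d$ gives part (a).

For part (b), let $z(A)$ be the sum of $y$ over the clouds of $A\subseteq V_0$. We claim that, for each fixed $A$,

$$
\Pr\{|z(A)|>C_1B^3T_0(A)\}\le2e^{-4\eta p}. \tag{7}
$$

If $A$ or its complement has fewer than $m$ vertices, the event is impossible by (6) and Lemma 3.

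Otherwise the background edges give $C_1T_0(A)\ge\zeta m$. Now $z(A)$ is an odd function of at most $dn$ independent signs, so it has mean zero. By Lemma 2(a), each sign affects at most $2Q$ cubes, and so changes $z(A)$ by at most $8B^3Q$. The bounded differences inequality [McDiarmid (1989)] bounds the probability by

$$
2\exp\Big(-\frac{\zeta^2m^2}{32\,dnQ^2}\Big)=2\exp\Big(-\frac{\zeta^2(4d)^{-2d}}{128\,dQ^2}\,n\Big).
$$

This proves (7) when $C$ is large.

Next fix $a\in\mathbb R^p$, and let $\bar a\in\mathbb R^{V_0}$ be its vector of cloud means. Within a cloud, (2) bounds the sum of absolute deviations from the median by $1/\phi$ times the penalty in that cloud. The deviations from the mean sum to at most twice as much. Each vertex carries at most one edge between clouds, so $BT_0(\bar a)\le(2/\phi)T(a)$. Apply (7) to the at most $p$ nontrivial level sets of $\bar a$. With probability at least $1-2pe^{-4\eta p}$,

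$$
|\langle y,a\rangle|=\Big|\int z(\{\bar a>\theta\})\,d\theta\Big|\le C_1B^3T_0(\bar a)\le\tfrac12\lambda T(a). \tag{8}
$$

Finally, $T$ is a norm on $L$ modulo constants, and its unit sphere has a $\frac12$-net of at most $5^{\eta p}$ points. If (8) holds on the net, then $|\langle y,a\rangle|\le\lambda T(a)$ on all of $L$. Since $2p\le e^{\sqrt p}\le e^{\eta p}$, the failure probability is at most $5^{\eta p}\cdot2pe^{-4\eta p}\le e^{-\eta p}$. $\square$

**4. A list of moves for a general graph.** To prove Theorem 2, we approximate each cut by a member of a short list, break the error into smaller pieces, and repeat inside each piece.

Fix $0<\gamma<1$. In Sections 4.1 and 4.2, $T$ is the penalty of an arbitrary weighted graph, possibly disconnected, on a set $W$ with $|W|\le\min(p,kp^\gamma)$, where $k\ge1$. A set is *small* if it has at most $k$ vertices. A vector $\nu\ge0$ is *admissible* if

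$$
\nu(A):=\sum_{i\in A}\nu_i\le T(A)\qquad\text{for every small }A .
$$

Write $\|\psi\|_\nu^2=\sum_i\nu_i\psi_i^2$. Put $r=5p^{2\gamma}$ and $K=C_2\sqrt{(\log p)/\gamma}$, where $C_2$ is a large absolute constant.

4.1. *Counting the cheap cuts.* The main step is the following lemma, proved in the Appendix.

LEMMA 4. *Let $\nu$ be admissible and $\tau>0$. Let $\psi$ be a random element of $\{-1,0,1\}^W$ with $\mathbb ET(\psi)\le\tau$ and $U:=\mathbb E\|\psi\|_\nu^2\ge K\tau/4$. Then some subspace $F$ of dimension at most $r$ satisfies $\mathbb E\operatorname{dist}_\nu(\psi,F)^2\le U/128$.*

Put $M=(2\cdot9^r)^{\lceil\log_2(2p)\rceil}$.

LEMMA 5. *Let $\nu$ be admissible, $\tau>0$, and $\mathcal S$ a family of sets with $T(S)\le\tau$. There is a subfamily $\mathcal S'$ of at most $M$ sets such that each $S\in\mathcal S$ has $\nu(S\triangle S')\le K\tau$ for some $S'\in\mathcal S'$.*

PROOF. Call $\nu(S\triangle S')$ the distance between two sets, and take $\mathcal S'$ maximal with all distances above $K\tau$. To bound its cardinality, replace each $\nu_i$ by $\min(\nu_i,2K\tau)$. This is still admissible, and the distances in $\mathcal S'$ now lie in $(K\tau,2pK\tau]$.

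Consider a subfamily with at least two members and all distances in $(R,4R]$, where $R\ge K\tau$. Apply Lemma 4, with $2\tau$ in place of $\tau$, to $\psi=1_S-1_{S'}$ for independent uniform members $S,S'$. Here $R/2\le U\le4R$. By Markov's inequality there is a fixed $S'$ for which at least half of the vectors $1_S-1_{S'}$ are within $\sqrt R/4$ of $F$ in $\|\cdot\|_\nu$. Their projections on $F$ lie in a ball of radius $2\sqrt R$ and are more than $\sqrt R/2$ apart. Comparing volumes, the subfamily has at most $2\cdot9^r$ members.

Let $\mathcal S_0=\mathcal S'$, and let $\mathcal S_{j+1}\subseteq\mathcal S_j$ be maximal with distances above $2^{j+1}K\tau$. Grouping the members of $\mathcal S_j$ by a nearest member of $\mathcal S_{j+1}$ gives $|\mathcal S_j|\le2\cdot9^r|\mathcal S_{j+1}|$. At most one set remains once $2^j\ge2p$. $\square$

4.2. *Breaking up the error.* For a partition $\mathcal P$ of $W$, let $\partial_{\mathcal P}(i)$ be the weight of the edges from $i$ to other parts.

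LEMMA 6. *Let $\tau>0$, and let $\mathcal S$ be a family of sets with $T(S)\le\tau$. There are at most $p+1$ pairs $(\mathcal S',\mathcal P)$, where $\mathcal S'\subseteq\mathcal S$, $|\mathcal S'|\le M$ and $\mathcal P$ partitions $W$ into small sets, with the following property. For each $S\in\mathcal S$, some pair and some $S'\in\mathcal S'$ satisfy*

$$
\sum_{i\in S\triangle S'}\partial_{\mathcal P}(i)\le4K\tau. \tag{9}
$$

PROOF. Since $|\mathcal S|\le2^p$, it suffices to find one pair that serves half of $\mathcal S$, and then repeat on the rest.

A *coding* is a map $S\mapsto S'$ from $\mathcal S$ to itself with at most $M$ values. Its error vector $u$ records, for each $i$, the fraction of $S\in\mathcal S$ with $i\in S\triangle S'$. By Lemma 5, each admissible $\nu$ has a coding with $\langle\nu,u\rangle\le K\tau$. The admissible vectors form a polytope. The minimax theorem therefore gives a random coding whose mean error vector $\bar u$ satisfies $\langle\nu,\bar u\rangle\le K\tau$ for all admissible $\nu$. By linear programming duality, there are weights $x_A\ge0$ on the small sets with

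$$
\sum_Ax_A1_A\ge\bar u,\qquad\sum_Ax_AT(A)\le K\tau .
$$

We round these weights in the manner of Kleinberg and Tardos (2002). Give each $A$ with $x_A>0$ an independent exponential clock of rate $x_A$, and assign each vertex to the first set containing it whose clock rings. Uncovered vertices become singletons. If $\max(\bar u_i,\bar u_j)>0$, then $i$ and $j$ are separated with probability at most

$$
\frac{\sum_Ax_A|1_A(i)-1_A(j)|}{\max(\bar u_i,\bar u_j)}.
$$

Hence $\mathbb E\sum_i\bar u_i\partial_{\mathcal P}(i)\le2K\tau$. Some coding and some partition thus have $\sum_iu_i\partial_{\mathcal P}(i)\le2K\tau$. Markov's inequality gives (9) for half of $\mathcal S$. $\square$

4.3. *Proof of Theorem 2.* Return to the connected graph $G$. For $S\subseteq W\subseteq V$, define

$$
\operatorname{cost}_W(S)=T_W(S)+K^{-1}w(S,V\setminus W),
$$

where $T_W$ is the penalty of the subgraph induced on $W$, and $w(\cdot,\cdot)$ is the total weight between two sets. Then $T(S)\le K\operatorname{cost}_W(S)$, and the cost vanishes only for $S=\varnothing$ or $S=V$. The discount on the outer boundary is what keeps the factor $K$ from compounding.

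We construct *regions* of level $j$, each with at most $p^{1-j\gamma}$ vertices, starting from $V$ at level zero. At the first level with $1-j\gamma\le\gamma$, we put all subsets of each region into $\mathcal D$ and stop.

For a region $W$ at an earlier level $j$, set $k=p^{1-(j+1)\gamma}$. A positive cost is within a factor $|E|$ of its largest single-edge term. So there are at most $p^3$ numbers $\tau$ whose intervals $(\tau/2,\tau]$ cover all positive costs. For each $\tau$, apply Lemma 6 to the induced subgraph and the family $\{S\subseteq W:\operatorname{cost}_W(S)\le\tau\}$. Put the members of each $\mathcal S'$ into $\mathcal D$, and make the parts of each $\mathcal P$ regions of level $j+1$.

If $\operatorname{cost}_W(S)\in(\tau/2,\tau]$, take $S'$ and $\mathcal P$ as in (9) and write

$$
1_S=1_{S'}+\sum_{A\in\mathcal P}\big(1_{A\cap(S\setminus S')}-1_{A\cap(S'\setminus S)}\big).
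$$

Here $T(S')\le2K\operatorname{cost}_W(S)$. Also

$$
T_W(S\setminus S')+T_W(S'\setminus S)=T_W(1_S-1_{S'})\le T_W(S)+T_W(S').
$$

So the new pieces, each measured in its own region $A$, have total cost at most

$$
\operatorname{cost}_W(S)+\operatorname{cost}_W(S')+4\tau\le12\operatorname{cost}_W(S).
$$

The last level is at most $1/\gamma$. Iterating gives (3) for indicators, with $\alpha=3K\cdot12^{1/\gamma}$. Formula (2) extends this to every $\beta$.

Each region has at most $2p^5$ subregions, so $|\mathcal D|\le p^{O(1/\gamma)}(M+2^{p^\gamma})\le\exp(p^{3\gamma})$ for large $p$. Replacing $\gamma$ by $\gamma/3$ completes the proof. $\square$

**5. Discussion.** A bound on the number of penalty terms per parameter does not make a problem amenable to coordinate descent with preset moves. The FLSA itself is solvable in polynomial time by minimum cuts [Chambolle and Darbon (2009)], so Theorem 1 identifies something an efficient descent method has to do: on some graphs, it must compute from the data how to split a fused group.

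Theorem 1 does not analyze the path that starts at $\beta=y$ and increases $\lambda$, where the data determine the groups from the outset. Its graphs are not image grids, and its constants are very large. Theorem 2 is an existence result, and we give no efficient way to find the list. We have not closed the gap between the exponents $1/4$ and $1/2$ in (4).

## APPENDIX

**A.1. Proof of Lemma 2.** The groups are a variant of those used by Kaufman and Oppenheim (2018) to build high-dimensional expanders; see also O'Donnell and Pratt (2022). The use of angles between subgroups goes back to Dymara and Januszkiewicz (2002) and Ershov and Jaikin-Zapirain (2010). We give a direct proof of what we need.

*The groups.* Work with $d\times d$ matrices over $\mathbb F_q[t]/(t^e)$, where $e\ge2$. With $E_{i,j}$ the matrix units, put $N_i=E_{i,i+1}$ for $i<d$ and $N_d=tE_{d,1}$. Let $H_i=\{I+aN_i:a\in\mathbb F_q\}$, and let $\Gamma_e$ be the group these generate. For $J\subseteq\{1,\dots,d\}$, let $H_J$ be generated by the $H_j$, $j\in J$.

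We have $N_iN_j=0$ unless $j=i+1$ modulo $d$. So there are at most $d(d-1)/2$ nonzero products of the $N_j$ that avoid a given $N_i$. The group $H_{-i}$ lies in $I$ plus their $\mathbb F_q$-span, which proves (a).

Reduction maps $\Gamma_{e+1}$ onto $\Gamma_e$ with a kernel of order at most $Q$, and $|\Gamma_2|\le Q^2$. Over $\mathbb F_q[t]$, the matrix $(I+N_1)\cdots(I+N_d)$ has trace $d+t$. This is not algebraic over $\mathbb F_q$, so the matrix has infinite order, and $|\Gamma_e|\to\infty$. Take $\Gamma=\Gamma_e$ for the largest $e$ with $|\Gamma_e|\le x$.

*Averaging operators.* Let $P_J$ be the orthogonal projection on $\ell^2(\Gamma)$ that averages over the cosets $gH_J$. Put $\varepsilon=q^{-1/2}$. For $i\ne j$ we claim that

$$
\|P_iP_j-P_{\{i,j\}}\|\le\varepsilon. \tag{10}
$$

If $i$ and $j$ are not cyclically adjacent, the subgroups commute and the left side is zero. If $j=i+1$ modulo $d$, then $H_{\{i,j\}}$ consists of the matrices $I+aN_i+bN_j+cN_iN_j$. On each of its cosets, the $H_i$-invariant functions have the form $F(b,c)$, and the $H_j$-invariant ones have the form $F'(a,c-ab)$. Expand both in additive characters $\chi$ of the second argument. The trivial character contributes the product of the means to their inner product. For nontrivial $\chi$, the matrix $(\chi(ab)/q)_{a,b}$ is $\varepsilon$ times a unitary matrix. This proves (10), the reverse order following by adjoints.

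Fix a nonempty $J$, and let $\omega(F)=\max_{i\in J}\|F-P_iF\|$. For distinct $i,j\in J$, (10) gives $\|F-P_{\{i,j\}}F\|\le2\omega(F)/(1-\varepsilon)\le4\omega(F)$. Using (10) again, $\|(P_iP_j-P_jP_i)F\|\le8\varepsilon\omega(F)$. Therefore

$$
\|(I-P_i)P_jF\|\le\|(I-P_i)F\|+8\varepsilon\omega(F).
$$

Let $\Pi$ be the product of the $P_j$, $j\in J$, in any order. As its factors are applied, $\omega$ grows by a factor of at most $(1+8\varepsilon)^d\le2$, and the $i$th deviation is zero just after $P_i$ is applied. Hence $\omega(\Pi F)\le16\varepsilon d\,\omega(F)$. Also $\|\Pi F-F\|\le d\,\omega(F)$ and $P_J\Pi=P_J$. So $\Pi^nF$ converges to $P_JF$, and summing the increments gives

$$
\|\Pi-P_J\|\le32\varepsilon d^2\le\kappa:=1/(4d^2).
$$

If $P_i$ is the rightmost factor of $\Pi$, then $P_{J\setminus i}\Pi P_{J\setminus j}=P_{J\setminus i}P_{J\setminus j}$. Thus, for distinct $i,j\in J$,

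$$
\|P_{J\setminus i}P_{J\setminus j}-P_J\|\le\kappa. \tag{11}
$$

*Closed sets are large.* Call the cosets $gH_i$ *panels*, and put $\delta=1/(2d)$. A nonempty set $A\subseteq\Gamma$ is *closed* if it contains at least a fraction $\delta$ of each panel that it meets. We claim that if $A$ is closed, $g\in A$ and $j\in J$, then at least a fraction $\delta-(|J|-1)\kappa$ of the $H_{J\setminus j}$-cosets in $gH_J$ meet $A$.

For $|J|=1$ this is the definition. Otherwise choose $i\in J\setminus j$. Let $U_i$ be the union of the $H_{J\setminus i}$-cosets in $gH_J$ that meet $A$, and let $x_i$ be its density in $gH_J$. Define $U_j$ and $x_j$ likewise. Put $\delta'=\delta-(|J|-2)\kappa$. By induction, at least a fraction $\delta'$ of each coset making up $U_i$ lies in $U_j$, and the same holds with $i$ and $j$ exchanged. With (11), this gives

$$
\delta'\max(x_i,x_j)\le\frac{|U_i\cap U_j|}{|H_J|}\le x_ix_j+\kappa\sqrt{x_ix_j}.
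$$

So $\min(x_i,x_j)\ge\delta'-\kappa$, proving the claim. All these fractions are at least $1/(4d)$. Removing the $d$ indices one at a time, we find $|A|\ge(4d)^{-d}|\Gamma|=m$.

*Expansion.* If $|U|<m$, no subset of $U$ is closed. We can therefore empty $U$ by repeatedly choosing a panel that contains a positive number, but fewer than $\delta q$, of the remaining elements, and deleting them. This uses at least $|U|/(\delta q)$ distinct panels. Each has $q$ elements, and each element of $\Gamma$ lies in $d$ panels. Their union thus has at least $|U|/(\delta d)=2|U|$ elements. $\square$

**A.2. Proof of Lemma 4.** We construct a random walk that has few slow modes and rarely changes the value of $\psi$. It plays the role of the expander flows of Arora, Rao and Vazirani (2009) and their small-set version [Arora, Ge and Sinop (2013)].

Given masses $\pi_i>0$ and edge conductances $c_{ij}$ on a subset of $W$, define

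$$
\mathcal E(g)=\sum_{\text{edges }ij}c_{ij}(g_i-g_j)^2,\qquad(\mathcal Lg)_i=\pi_i^{-1}\sum_jc_{ij}(g_i-g_j).
$$

In this subsection $P_t=e^{-t\mathcal L}$ is the transition matrix of the walk. The first lemma adapts the trace argument of Arora, Barak and Steurer (2015) to arbitrary masses.

LEMMA A.1. *Let $\Lambda>0$, and suppose $\mathcal E(g)\ge\Lambda\|g\|_\pi^2$ for every $g\ge0$ with small support. Then at most $r=5p^{2\gamma}$ eigenvalues of $\mathcal L$ are at most $\gamma\Lambda/2$.*

PROOF. Put $Z(t)=\operatorname{tr}P_t$, $g^i=P_{t/2}(\cdot,i)$ and $\theta_i=P_t(i,i)/4$. Reversibility gives

$$
\|g^i\|_\pi^2=4\pi_i\theta_i,\qquad\sum_j\pi_jg^i_j=\pi_i,\qquad\sum_i\mathcal E(g^i)/\pi_i=-Z'(t).
$$

The function $(g^i-\theta_i)_+$ has squared norm at least $2\pi_i\theta_i$ and energy at most $\mathcal E(g^i)$. If its support has $k_i$ elements, then $\sum_i\theta_ik_i\le\sum_{i,j}g^i_j\le|W|$. So the $\theta_i$ with $k_i>k$ sum to at most $p^\gamma$.

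Applying the hypothesis to the other indices gives $-Z'\ge(\Lambda/2)(Z-4p^\gamma)$. Hence $Z(t)\le4p^\gamma+pe^{-\Lambda t/2}$. At $t=2(\log p)/\Lambda$ this is at most $5p^\gamma$, and each eigenvalue being counted contributes at least $p^{-\gamma}$. $\square$

The second lemma is a form of the classical inequality between speed and entropy [Varopoulos (1985); Benjamini et al. (2015)].

LEMMA A.2. *For any pseudometric $\rho$, with $|\pi|=\sum_i\pi_i$,*

$$
\Phi(t):=\sum_{l,i}\pi_lP_t(l,i)\rho(l,i)\le\Big(t\,|\pi|\log p\sum_{\text{edges }ij}c_{ij}\rho(i,j)^2\Big)^{1/2}.
$$

PROOF. Put $h_{li}=P_t(l,i)/\pi_i$, so that $\sum_l\pi_lh_{li}=1$. Let $I(t)=\sum_{l,i}\pi_l\pi_ih_{li}\log(|\pi|h_{li})$. Then $I\ge0$ and $I(0)\le|\pi|\log p$. Differentiate, sum by parts, and use $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$. Omitting terms with $h_{li}=h_{lj}=0$, we get

$$
\Phi'\le\sum_l\pi_l\sum_{ij}c_{ij}\rho(i,j)|h_{li}-h_{lj}|,\qquad
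-I'\ge2\sum_l\pi_l\sum_{ij}c_{ij}\frac{(h_{li}-h_{lj})^2}{h_{li}+h_{lj}}.
$$

By Cauchy–Schwarz, $\Phi'\le(-I'\sum_{ij}c_{ij}\rho(i,j)^2)^{1/2}$. Integrate from $\Phi(0)=0$ and use Cauchy–Schwarz once more. $\square$

PROOF OF LEMMA 4. Put $u_i=\mathbb E|\psi_i|$ and $\rho(i,j)=\mathbb E|\psi_i-\psi_j|$. Then

$$
|u_i-u_j|\le\rho(i,j),\qquad\sum_i\nu_iu_i=U,\qquad\sum_{ij}w_{ij}\rho(i,j)\le\tau.
$$

Choose positive edge lengths $\ell_{ij}\ge\rho(i,j)$ with $\sum w_{ij}\ell_{ij}\le2\tau$.

*Bands.* Round each positive $u_i$ down to a number $\hat u_i$ of the form $2^{l+\theta}$, with $l$ an integer and $\theta$ a common uniform shift in $[0,1)$. Put $\hat u_i=0$ if $u_i=0$. The vertices with a given value of $\hat u$ form a *band*.

An edge with $u_i\ge u_j$ and $u_i>0$ joins different bands with probability at most $2(u_i-u_j)/u_i$. Let $b_i$ be the weight of such edges at $i$. We can then fix $\theta$ so that $\sum_i\hat u_ib_i\le4\tau$. Delete these edges, and also the band $\hat u=0$, on which $\psi$ vanishes almost surely.

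Let $a=2^{-11}U/\tau$. On what remains, define

$$
c_{ij}=\frac{w_{ij}\hat u_i}{a\ell_{ij}},\qquad
\mu_i=\sum_j\frac{w_{ij}^2}{c_{ij}},\qquad\pi_i=\nu_i+\mu_i .
$$

Then $\sum_i\hat u_i\mu_i\le4a\tau$. These quantities stay fixed from now on.

*Pruning.* We proceed as in expander pruning [see Saranurak and Wang (2019)]. While some nonempty small set $A$ within a band has cut weight at most $\pi(A)/4$ in the current graph, delete it. Let $A_1,A_2,\dots$ be the sets deleted from one band, and $Y$ their union. By admissibility,

$$
\nu(Y)\le\sum_lT(A_l)\le b(Y)+\pi(Y)/2,
$$

because an edge inside the band is counted at most twice, and is in the current cut when its first endpoint is deleted. Thus $\nu(Y)\le2b(Y)+\mu(Y)$. Multiply by $2\hat u$, which is at least $u$, and sum over bands. The deleted vertices contribute at most $16\tau+8a\tau$ to $\mathbb E\|\psi\|_\nu^2$.

*The subspace.* In the pruned graph no vertex is isolated, so $\pi>0$. Every small set $A$ has cut weight at least $\pi(A)/4$, since cut weights add over bands. For $g\ge0$ with small support, (2) and Cauchy–Schwarz give

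$$
\tfrac14\|g\|_\pi^2\le\sum_{ij}w_{ij}|g_i^2-g_j^2|\le\big(2\,\mathcal E(g)\,\|g\|_\pi^2\big)^{1/2}.
$$

So Lemma A.1 applies with $\Lambda=1/32$. Let $F$ be spanned by the eigenfunctions with eigenvalue at most $\gamma/64$, extended by zero to $W$. Its dimension is at most $r$.

Put $t=64/\gamma$. For the restriction of $\psi$ to the pruned graph,

$$
\operatorname{dist}_\pi(\psi,F)^2\le2\langle\psi,(I-P_t)\psi\rangle_\pi\le2\sum_{i,j}\pi_iP_t(i,j)|\psi_i-\psi_j| .
$$

Take expectations and apply Lemma A.2 in each band, where $\sum c_{ij}\rho(i,j)^2\le(\hat u/a)\sum w_{ij}\ell_{ij}$. Cauchy–Schwarz over the bands bounds the result by

$$
2\Big(t\log p\cdot(U+4a\tau)\cdot\frac{2\tau}a\Big)^{1/2}\le C_3\,\tau\sqrt{(\log p)/\gamma},
$$

with $C_3$ absolute. Since $\nu\le\pi$, adding the deleted vertices gives

$$
\mathbb E\operatorname{dist}_\nu(\psi,F)^2\le U/256+16\tau+C_3\,\tau\sqrt{(\log p)/\gamma}.
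$$

As $U\ge K\tau/4$, this is at most $U/128$ when $C_2$ is large enough. $\square$
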